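\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{setting}{Setting}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\ka}{\varkappa}
\newcommand{\uc}{\underline{c}}

\begin{document}

\title{Iteration Complexity of Byzantine-robust Asynchronous Federated Learning via Averaging of Dual Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asynchronous primal-dual methods let a server train a model without waiting for slow clients. Ma, Yang and Jiao proposed such a method, BAFDP, for cellular traffic prediction and bounded its iteration complexity by $O(1/\Upsilon^2)$, where $\Upsilon$ is the target for the squared stationarity gap. We give a short, self-contained proof of this bound for the same updates and step size. Each dual step is a weighted average of the previous dual step and the latest change in the constraint. A Hardy-type estimate for these averages shows that the iterates make a bounded total squared movement, up to the effect of the sign terms. Some window of iterations is therefore almost motionless, and it contains a stationary point. The proof uses no value function and no potential other than the regularized Lagrangian. Its constants are explicit, and it needs the assumed lower bound on server movement only to control the sign terms.
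\end{abstract}

\begin{IEEEkeywords}
Federated learning, asynchronous optimization, iteration complexity, Hardy's inequality.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{C}{ellular} traffic records are sensitive and are collected at many sites, which makes federated learning a natural way to train a predictor. In practice some sites respond slowly and some may be malicious. The Byzantine-robust asynchronous federated learning algorithm with differential privacy (BAFDP) of Ma, Yang and Jiao \cite{MYJ} addresses both difficulties with a single loop of gradient steps on a regularized Lagrangian. Theorem~1 of \cite{MYJ} states that it reaches an $\Upsilon$-stationary point in $O(1/\Upsilon^2)$ iterations.

However, the analysis of such a method has three obstacles. Dual steps increase the Lagrangian, the regularization changes with time, and clients work with old information at irregular moments. The proof in \cite{MYJ} passes through three lemmas in a separate appendix. It controls old information by assuming both a lower and an upper bound on the movement of the server.

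We avoid most of this work by following each dual variable only at the moments when it is updated. On that clock its steps satisfy an exact averaging identity, and convexity of the squared norm handles the first two obstacles together. The third reduces to the fact that two points in a short window of the trajectory are close. Our contributions are as follows.
\begin{itemize}
\item We prove the bound of \cite{MYJ} from two short lemmas and the pigeonhole principle, with explicit constants and with the Byzantine terms included (Theorem~\ref{thm}).
\item We use neither the upper bound on server movement nor the upper bounds on the dual step sizes. When the sign terms are absent or small, we do not use the lower bound on server movement either.
\item Theorem~\ref{thm} makes precise two things that \cite{MYJ} leaves implicit, namely the delay bound and the range of a step-size constant. We show in a few more lines that, under the hypotheses of \cite{MYJ}, the asymptotic bound holds without either (Proposition~\ref{prop}).
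\end{itemize}

Section II reviews earlier analyses and Section III introduces the problem. Section IV states the algorithm and the results, and Section V concludes. The appendices contain complete proofs.

\section{Related Work}
\subsection{Asynchronous Primal-Dual Learning}
Jiao \textit{et al.} introduced ASPIRE \cite{ASPIRE} for distributionally robust optimization and ADBO \cite{ADBO} for bilevel optimization. These are the closest predecessors of BAFDP, which takes its boundedness assumption from them. Both require every worker to contact the server within a fixed number of iterations. The sign terms of BAFDP come from the robust aggregation of Li \textit{et al.} \cite{RSA}, where a malicious client has bounded influence on each update. Our description of the proof in \cite{MYJ} rests on the outline in its main text, as we did not have its separate appendix.

\subsection{Regularized Gradient Descent Ascent}
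Lu \textit{et al.} \cite{HiBSA} and Xu \textit{et al.} \cite{AGP} analyzed vanishing dual regularization for nonconvex-concave problems. The latter subtract consecutive dual optimality conditions and build a potential that contains weighted dual increments. Bounding dual increments by primal ones is also central to the work of Hong \cite{Hong} and of Hajinezhad and Hong \cite{HH}. We use this idea too.

The simplest recent analyses we know are those of Tapia-Riera \textit{et al.} \cite{TCP} and Li \textit{et al.} \cite{LNPZ}. The former treat the strongly concave case by summing the distance to the inner maximizer and absorbing it into the descent. The latter use a Lyapunov function built from the value function and show that the rate is tight for perturbed gradient descent ascent. Both analyses are synchronous, and their complexity bounds use a fixed modulus of concavity. Our argument also sums before absorbing. However, it needs neither the inner maximizer nor the value function, and it covers delays and a changing regularizer directly.

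\subsection{Averages and Delays}
Cartlidge extended Hardy's inequality to weighted means whose reciprocal averaging weights grow slowly \cite{Cart,Bor}. Our Lemma~\ref{lem:dual} is an elementary estimate of this type. Bounding the error of old information by recent steps is the standard device for partially asynchronous methods \cite[Ch.~7]{BT}. We prove everything that we use.

\section{Problem Formulation}
There are $M$ normal clients and $B$ Byzantine clients. Normal client $i$ has a model $\omega_i\in\mathbb{R}^p$ and a privacy level $\epsilon_i$, and the server has a consensus model $z$. The constraints $\epsilon_i\le a$ and $z=\omega_i$ have multipliers $\lambda_i$ and $\phi_i$. Write
\[
x=(\{\omega_i\},\{\epsilon_i\},z),\quad y=(\{\lambda_i\},\{\phi_i\}),\quad u=(x,y).
\]
The Lagrangian of \cite{MYJ} has the form
\begin{equation}
\Lg(u)=f(x)+\frac1M\sum_{i=1}^M\big(\lambda_i(\epsilon_i-a)+\phi_i^\top(z-\omega_i)\big),
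\end{equation}
where $f$ is the robust training objective and may be nonconvex. We use only that $\Lg$ is smooth and is affine in $y$. The objective in \cite{MYJ} includes an $\ell_1$ consensus penalty of weight $\psi$, which is assumed smooth there and also appears as sign terms in the updates. Here the penalty may be included in $f$ where it is smooth, or left out of $f$. The sign terms are kept in either case.

The vector $u$ has $4M+1\le5M$ \emph{blocks} $u_b$. The blocks of $x$ are \emph{primal} and those of $y$ are \emph{dual}. We write $\nabla_b$ for the partial gradient. For a dual block, $\nabla_b\Lg$ depends only on $x$.

\section{Method}
\subsection{BAFDP Algorithm}
In iteration $t=0,1,\dots$, each of $S$ active clients updates $\omega_i$ and $\epsilon_i$. The server then updates $z$ and every $\lambda_i$, and finally the active clients update $\phi_i$. Let $d_b^t=u_b^{t+1}-u_b^t$. This is zero if block $b$ is not updated. Otherwise,
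\begin{align}
d_b^t&=-\alpha\big(\nabla_b\Lg(\hat u^{b,t})+\xi_b^t\big) &&(b\text{ primal}),\label{eq:primal}\\
d_b^t&=\alpha_b\big(\nabla_b\Lg(u^{t+1})-c_b^tu_b^t\big) &&(b\text{ dual}).\label{eq:dual}
\end{align}
Each block of the evaluation point $\hat u^{b,t}$ is either current or dates from the owner's last contact with the server.

The vector $\xi_b^t$ collects the sign terms. It is $\psi$ times one sign vector for $\omega_i$, zero for $\epsilon_i$, and $\psi$ times a sum of $M+B$ sign vectors for $z$. Whatever the Byzantine clients send, there are constants $\zeta_b$ with
\[
\|\xi_b^t\|\le\zeta_b,\qquad \zeta^2:=\sum_b\zeta_b^2=\psi^2p\big(M+(M+B)^2\big).
\]

For a dual block, $(\alpha_b,c_b^t,\uc_b,\mu_b)$ stands for $(\alpha_\lambda,c_1^t,\uc_1,\mu_3)$ or $(\alpha_\phi,c_2^t,\uc_2,\mu_4)$, as specified below. For a primal block we put $\alpha_b=\alpha$. Let $\rho=\max\{\alpha_\lambda,\alpha_\phi\}$.

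\subsection{Convergence Analysis}
\begin{definition}
($\Upsilon$-stationary point) For $\Upsilon>0$, the iterate $u^t$ is $\Upsilon$-stationary if $\|\nabla\Lg(u^t)\|^2\le\Upsilon$. The first such $t$ is $T(\Upsilon)$, which is $\infty$ if there is none.
\end{definition}

The main text of \cite{MYJ} does not define its gap $\nabla F^t$. We use the gap of \cite{ASPIRE}, which equals $\nabla\Lg(u^t)$ when there are no projections.

\begin{assumption}\label{as:lip}
(Gradient Lipschitz) The iterates lie in a product $U=\prod_bU_b$ of compact convex sets. On $U$, the function $\Lg$ is differentiable and each $\nabla_b\Lg$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:bd}
(Boundedness) For all $i$ and $t$, $\|\lambda_i^t\|^2\le\mu_3$ and $\|\phi_i^t\|^2\le\mu_4$. For some $\nu\ge0$ and all $t<T(\Upsilon)$,
\begin{equation}
\|z^{t+1}-z^t\|^2+\|\lambda^{t+1}-\lambda^t\|^2\ge\nu.\label{eq:nu}
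\end{equation}
\end{assumption}

\begin{assumption}\label{as:delay}
(Bounded delay) Every normal client is active at least once in any $\ka$ consecutive iterations.
\end{assumption}

Assumptions~\ref{as:lip} and~\ref{as:bd} follow from Assumptions 3 and 4 of \cite{MYJ}, where $\nu$ is a positive constant. Assumption~\ref{as:delay} is the protocol of \cite{ASPIRE,ADBO}. In \cite{MYJ} it is implicit in the parameter $\ka$.

\begin{setting}\label{set}
Fix $\alpha_\lambda,\alpha_\phi,\beta>0$, and put
\[
\Gamma=4M\Big(\frac{\mu_3}{\alpha_\lambda^2}+\frac{\mu_4}{\alpha_\phi^2}\Big),\qquad c_0=\Big(1+\frac{\Gamma^2}{\Upsilon^2}\Big)^{1/4}.
\]
The floors and regularization weights of the dual blocks satisfy
\[
0<\uc_b\le\frac1{\alpha_bc_0},\qquad c_b^t=\max\Big\{\frac1{\alpha_b(t+1)^{1/4}},\,\uc_b\Big\}.
\]
The primal step size $\alpha$ is given by
\begin{equation}
\begin{split}
\frac2\alpha={}&L+(\alpha_\lambda+\alpha_\phi)ML^2\\
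&+8M\beta L^2\Big(\frac1{\alpha_\lambda\uc_1^2}+\frac1{\alpha_\phi\uc_2^2}\Big).
\end{split}\label{eq:alpha}
\end{equation}
\end{setting}

These are the parameters of \cite{MYJ}. The maximum enforces the requirement $c_b^t\ge\uc_b$ made there. We correct two misprints by following \cite{ADBO}: both regularizers are subtracted from $\Lg$, and the bound on $\uc_2$ uses $\alpha_\phi$. We drop the upper bounds on the dual step sizes. One of them, $\alpha_\lambda<2/(L+2c_1^0)$, cannot hold as printed because $c_1^0=1/\alpha_\lambda$.

Define
\begin{gather*}
D=M\Big(\frac{\mu_3}{\alpha_\lambda}+\frac{\mu_4}{\alpha_\phi}\Big),\\
C=8\big(\Lg(u^0)-\min\nolimits_U\Lg\big)+104\ka D,\\
\alpha_*=\min\Big\{\alpha_\lambda,\ \alpha_\phi,\ \frac1{40ML^2\ka^2\rho},\ \frac{\nu}{16\rho\zeta^2}\Big\},
\end{gather*}
where the last entry is omitted if $\zeta^2\le\Upsilon/(640\ka)$.

\begin{theorem}\label{thm}
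(Iteration Complexity) Under Assumptions~\ref{as:lip}--\ref{as:delay} and Setting~\ref{set}, let $\beta\ge5\ka$ and $\alpha\le\alpha_*$. Then
\begin{equation}
T(\Upsilon)\le4\ka+\max\Big\{2c_0^4,\ \frac{80\ka C}{\alpha\Upsilon}\Big\}.\label{eq:main}
\end{equation}
In particular, if $\uc_b\ge\theta/(\alpha_bc_0)$ for a fixed $\theta>0$, then
\begin{equation}
\begin{split}
T(\Upsilon)=O\Big(\max\Big\{&\frac{16M^2}{\Upsilon^2}\Big(\frac{\mu_3}{\alpha_\lambda^2}+\frac{\mu_4}{\alpha_\phi^2}\Big)^2,\\
&\Big(\frac A\Upsilon+\sqrt2\Big)^2\Big\}\Big)
\end{split}\label{eq:source}
\end{equation}
for a constant $A$. Given the parameters above, neither $A$ nor the implied constant depends on $\Upsilon$, $\nu$ or $S$.
\end{theorem}

Estimate \eqref{eq:source} is Theorem~1 of \cite{MYJ}. There $A$ is written as $(4c_6+2\alpha_\phi L^2(M-S))(\bar c+k_c\ka(\ka-1))c_5$, with constants that the main text leaves unspecified, as it does $\beta$.

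The condition $\alpha\le\alpha_*$ takes care of itself. By \eqref{eq:alpha},
\begin{equation}
\alpha\le\frac1{4M\beta L^2\rho c_0^2}\le\frac{\min\{1,\Upsilon/\Gamma\}}{4M\beta L^2\rho}.\label{eq:small}
\end{equation}
So if $\nu>0$ is fixed, or if $\zeta=0$, the condition holds for all small $\Upsilon$. It holds for every $\Upsilon$ once $\beta$ is a large enough constant.

The proof has three steps. Lemma~\ref{lem:dual} (Appendix~A) bounds the dual movement by the primal movement. Lemma~\ref{lem:total} (Appendix~B) uses the descent of the primal steps to bound both. Appendix~C then finds a window with little movement and shows that it contains a stationary point.

The bound also shows the role of each parameter. For $\beta=5\ka$ it is $O(\ka^3/\Upsilon^2)$ as $\Upsilon\to0$, and $S$ matters only through $\ka$. Smaller floors enter \eqref{eq:main} only through the smaller step size. If $\Upsilon\ge640\ka\zeta^2$, we may take $\nu=0$, so that \eqref{eq:nu} imposes nothing.

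When $\nu$ is a fixed positive constant, as in \cite{MYJ}, Lemma~\ref{lem:dual} alone gives the asymptotic bound. It does so for any $\beta$, any admissible floors and any activation pattern.

\begin{proposition}\label{prop}
Under Assumptions~\ref{as:lip} and~\ref{as:bd} and Setting~\ref{set}, let $\nu>0$ be fixed. Then $T(\Upsilon)\le20M\mu_3/\nu$ for all sufficiently small $\Upsilon$. In particular, \eqref{eq:source} holds as $\Upsilon\to0$.
\end{proposition}

\textit{Proof:} Let $G=\zeta+(\sum_{b\text{ primal}}\max_U\|\nabla_b\Lg\|^2)^{1/2}$, so that $\|x^{t+1}-x^t\|\le\alpha G$. The server updates each $\lambda_i$ in every iteration, so Lemma~\ref{lem:dual} applies to it with $\ka=1$. Also $4ML^2\alpha/\uc_1^2\le\alpha_\lambda/\beta$ by \eqref{eq:alpha}. Summing \eqref{eq:nu} over $t<T$, for any finite $T\le T(\Upsilon)$, gives
\[
\nu T\le10M\mu_3+\alpha(\alpha+\alpha_\lambda/\beta)G^2T.
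\]
By \eqref{eq:small}, the last term is at most $\nu T/2$ for small $\Upsilon$. \hfill$\blacksquare$

This argument does not depend on how the gap is defined. It also shows that a fixed $\nu$ is a very strong hypothesis, since it keeps $T(\Upsilon)$ bounded. For this reason we regard Theorem~\ref{thm}, whose bound is free of $\nu$, as the substantive form of the result.

\section{Conclusion}
We have derived the $O(1/\Upsilon^2)$ iteration complexity of BAFDP from an averaging identity for the dual steps, one descent inequality and the pigeonhole principle. The argument gives explicit constants and shows that a lower bound on server movement is needed only for the sign terms. A natural next question is whether the averaging step extends to projected dual updates such as those of \cite{ASPIRE}.

\appendices
\section{Dual Steps Are Averages}
\begin{lemma}\label{lem:dual}
Under Assumptions~\ref{as:lip} and~\ref{as:bd} and Setting~\ref{set}, suppose that the dual block $b$ is updated at least once in any $\ka$ consecutive iterations. Then, for every $T$,
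\[
\sum_{t<T}\|d_b^t\|^2\le10\ka\mu_b+\frac{4\ka L^2}{\uc_b^2}\sum_{t<T}\|x^{t+1}-x^t\|^2.
\]
\end{lemma}

\textit{Proof:} Put $n(t)=1/(\alpha_bc_b^t)$. Then $1\le n(t)\le(t+1)^{1/4}$ and $0\le n(t+1)-n(t)\le\frac14(t+1)^{-3/4}$.

Let $t_0<t_1<\cdots$ be the update times of $b$ before $T$. Write
\[
y_k=u_b^{t_k},\quad d_k=d_b^{t_k},\quad r_k=\nabla_b\Lg(u^{t_k+1}),\quad n_k=n(t_k),
\]
and $s_k=n_k-n_{k-1}$. Then $y_k=y_{k-1}+d_{k-1}$, and \eqref{eq:dual} reads $d_k=\alpha_br_k-y_k/n_k$. Subtracting two consecutive updates gives
\begin{equation}
d_k=\Big(1-\frac1{n_k}\Big)d_{k-1}+\frac1{n_k}v_k,\label{eq:avg}
\end{equation}
where $v_k=(r_k-r_{k-1})/c_b^{t_k}+(s_k/n_{k-1})\,y_{k-1}$. By convexity,
\[
n_k\|d_k\|^2\le(n_{k-1}+s_k-1)\|d_{k-1}\|^2+\|v_k\|^2.
\]
We have $s_k\le\frac12+\frac12s_k^2$, $\|d_{k-1}\|^2\le4\mu_b$, and $\|v_k\|^2\le2\|r_k-r_{k-1}\|^2/\uc_b^2+2\mu_bs_k^2$. Hence
\[
\begin{split}
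n_k\|d_k\|^2-n_{k-1}\|d_{k-1}\|^2&+\tfrac12\|d_{k-1}\|^2\\
&\le\frac2{\uc_b^2}\|r_k-r_{k-1}\|^2+4\mu_bs_k^2.
\end{split}
\]
Sum over $k\ge1$, and use $n_k\ge1$ for the last index and $n_0\le\ka$ for the first:
\[
\frac12\sum_{k\ge0}\|d_k\|^2\le4\ka\mu_b+\frac2{\uc_b^2}\sum_{k\ge1}\|r_k-r_{k-1}\|^2+4\mu_b\sum_{k\ge1}s_k^2.
\]
Consecutive update times differ by at most $\ka$, and $\nabla_b\Lg$ depends only on $x$. The Cauchy--Schwarz inequality therefore gives
\begin{align*}
\sum_k\|r_k-r_{k-1}\|^2&\le\ka L^2\sum_{t<T}\|x^{t+1}-x^t\|^2,\\
\sum_ks_k^2&\le\frac\ka{16}\sum_{t\ge0}(t+1)^{-3/2}\le\frac\ka4.
\end{align*}
Substituting these bounds proves the lemma. \hfill$\blacksquare$

\section{The Total Movement Is Bounded}
The hypotheses of Theorem~\ref{thm} are in force from now on. Measure the movement in iteration $t$ by
\[
P_t=\sum_{b\text{ primal}}\frac{\|d_b^t\|^2}{\alpha},\qquad Q_t=\sum_{b\text{ dual}}\frac{\|d_b^t\|^2}{\alpha_b}.
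\]
For a \emph{window} $I$ of consecutive iterations, put
\begin{align*}
E(I)&=\sum_{s\in I}(P_s+Q_s),\\
H(I)&=\prod_b\operatorname{conv}\{u_b^s,u_b^{s+1}:s\in I\}\subseteq U.
\end{align*}
The $b$-th factor of $H(I)$ has diameter at most $\sum_{s\in I}\|d_b^s\|$. Since $\alpha_b\le\rho$, the squared diameter of $H(I)$ is at most $|I|\rho E(I)$. So for any points $v^b,w^b\in H(I)$, one pair for each block,
\begin{equation}
\begin{split}
\sum_b\|\nabla_b\Lg(v^b)-\nabla_b\Lg(w^b)\|^2&\le5ML^2|I|\rho E(I)\\
&\le\frac{|I|\,E(I)}{8\ka^2\alpha},
\end{split}\label{eq:window}
\end{equation}
where we used $\alpha\le\alpha_*$. By Assumption~\ref{as:delay}, every evaluation point $\hat u^{b,t}$ lies in $H(I_t)$, where $I_t=\{s\ge0:t-\ka<s\le t\}$.

\begin{lemma}\label{lem:total}
For every $T$, the total movement $E=\sum_{t<T}(P_t+Q_t)$ satisfies $E\le C+8\alpha\zeta^2T$.
\end{lemma}

\textit{Proof:} Let $P=\sum_{t<T}P_t$ and $Q=\sum_{t<T}Q_t$. Divide the bound of Lemma~\ref{lem:dual} by $\alpha_b$ and sum over the dual blocks. By \eqref{eq:alpha} and $\beta\ge5\ka$,
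\begin{equation}
Q\le10\ka D+(\ka/\beta)P\le10\ka D+P/5.\label{eq:QP}
\end{equation}

Consider the regularized Lagrangian, shifted by a constant:
\[
V_t(u)=\Lg(u)+\sum_{b\text{ dual}}\frac{c_b^t}2\big(\mu_b-\|u_b\|^2\big).
\]
At any iterate it is at least $\Lg$ and is nonincreasing in $t$. It is concave in $y$, and \eqref{eq:dual} is a gradient step on it. Thus
\[
V_{t+1}(u^{t+1})\le V_t(u^{t+1})\le V_t(x^{t+1},y^t)+Q_t.
\]
By the mean value theorem, there is $w\in H(I_t)$ such that
\begin{align*}
V_t(x^{t+1},y^t)-V_t(u^t)&=\sum_b\langle\nabla_b\Lg(w),d_b^t\rangle\\
&=-P_t+\sum_b\langle e_b-\xi_b^t,d_b^t\rangle\\
&\le-\frac{P_t}2+\frac{E(I_t)}{8\ka}+\alpha\zeta^2.
\end{align*}
Here $b$ runs over the primal blocks updated at time $t$, and $e_b=\nabla_b\Lg(w)-\nabla_b\Lg(\hat u^{b,t})$. The last line uses \eqref{eq:window} and $\langle e-\xi,d\rangle\le\|d\|^2/(2\alpha)+\alpha\|e\|^2+\alpha\|\xi\|^2$.

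Add the last two displays and sum over $t<T$. Each iteration belongs to at most $\ka$ windows $I_t$, and $V_0(u^0)\le\Lg(u^0)+D/2$. Hence
\[
\frac P2-Q\le\Lg(u^0)-\min\nolimits_U\Lg+\frac D2+\frac E8+\alpha\zeta^2T.
\]
The left side equals $E/4+(P-5Q)/4$, which is at least $E/4-25\ka D/2$ by \eqref{eq:QP}. Rearranging proves the lemma. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm}}
Put
\[
K=\Big\lceil\max\Big\{\frac{c_0^4}{2\ka},\ \frac{20C}{\alpha\Upsilon}\Big\}\Big\rceil,\qquad T=4\ka K.
\]
Then $C\le\alpha\Upsilon K/20$, and $T$ is at most the right side of \eqref{eq:main}. Suppose for a contradiction that $T(\Upsilon)\ge T$.

\textit{Step 1. The sign terms are small.} We claim that $\zeta^2\le\Upsilon/(640\ka)$. If not, then $\alpha\le\alpha_*$ gives $16\rho\alpha\zeta^2\le\nu$. By \eqref{eq:nu} and Lemma~\ref{lem:total},
\[
16\alpha\zeta^2T\le\nu T/\rho\le E\le C+8\alpha\zeta^2T.
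\]
So $\zeta^2\le C/(8\alpha T)\le\Upsilon/(640\ka)$ after all.

\textit{Step 2. Some window has little movement.} By Step 1 and Lemma~\ref{lem:total}, $E\le\alpha\Upsilon K/10$. Split the iterations $2\ka K,\dots,T-1$ into $K$ windows of length $2\ka$. One of them, say $I=\{t-\ka,\dots,t+\ka-1\}$, has $E(I)\le\alpha\Upsilon/10$.

\textit{Step 3. Its midpoint is stationary.} Each block $b$ is updated at some time $s=s(b)\in\{t,\dots,t+\ka-1\}$, and $I_s\subseteq I$. Solving \eqref{eq:primal} or \eqref{eq:dual} for the gradient gives
\[
\nabla_b\Lg(u^t)=\pm\frac{d_b^s}{\alpha_b}+\big(\nabla_b\Lg(u^t)-\nabla_b\Lg(w^b)\big)+h_b.
\]
For a primal block, $w^b=\hat u^{b,s}$ and $h_b=-\xi_b^s$. For a dual block, $w^b=u^{s+1}$ and $h_b=c_b^su_b^s$. In both cases $w^b\in H(I)$.

Stack each of the three terms over all blocks. The first has squared norm at most $E(I)/\alpha\le\Upsilon/10$, because $\alpha_b\ge\alpha$. The second has squared norm at most $E(I)/(4\alpha)\le\Upsilon/40$, by \eqref{eq:window}. For the third, $s\ge c_0^4$ gives $c_b^s\le1/(\alpha_bc_0)$, so its squared norm is at most
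\[
\zeta^2+\frac\Gamma{4c_0^2}\le\frac\Upsilon{640}+\frac\Upsilon4.
\]
Therefore
\[
\|\nabla\Lg(u^t)\|\le\Big(\tfrac32\sqrt{\tfrac1{10}}+\sqrt{\tfrac14+\tfrac1{640}}\Big)\sqrt\Upsilon<\sqrt\Upsilon.
\]
Since $t<T$, this is a contradiction, and \eqref{eq:main} follows. (If a subgradient of the $\ell_1$ penalty is added to the gap, it has norm at most $\zeta$. Then $\frac1{640}$ becomes $\frac1{160}$ in the last display, which remains true.)

Finally, let $\uc_b\ge\theta/(\alpha_bc_0)$. From \eqref{eq:alpha} and $c_0^2\le1+\Gamma/\Upsilon$,
\[
\frac1\alpha\le\frac L2+\rho ML^2+\frac{8M\beta L^2\rho}{\theta^2}\Big(1+\frac\Gamma\Upsilon\Big).
\]
So $80\ka C/(\alpha\Upsilon)\le A_1/\Upsilon+A_2/\Upsilon^2$ for constants $A_1$ and $A_2$. This is at most $(A/\Upsilon+\sqrt2)^2$ with $A=\max\{A_1,\sqrt{A_2}\}$. Since $c_0^4=1+\Gamma^2/\Upsilon^2$, estimate \eqref{eq:source} follows from \eqref{eq:main}. \hfill$\blacksquare$

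\end{document}
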